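# Diversity in Place of Trusted Agents in Resilient Distributed Optimization: Connectivity 4F+1 Is the Exact Threshold for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed optimization can withstand any number of adversaries if a connected dominating set of agents is trusted. In a network of bounded degree, such a set contains a constant fraction of the agents. We determine when this trust can be replaced by diversity. Each agent of a synchronous undirected network is assigned a type, and a Byzantine attacker controls arbitrarily many untrusted agents of at most $F$ unknown types. We prove that every $(4F+1)$-connected network of maximum degree $\Delta$ supports resilient scalar convex optimization with no trusted agent and $2^{O(F)}\Delta^6$ types, whatever its size. The threshold is exact: on some $4F$-connected, $4F$-regular networks with $n$ agents, any fixed number of types still requires $n/(2F)-O(1)$ trusted agents. If the connectivity is at least a large constant times $F+\ln\Delta$, then $3F+1$ types suffice, which is the minimum even for a complete network. The assignments are proved to exist; we do not give an efficient method for computing them.

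## I. INTRODUCTION

In distributed optimization, agents minimize a combination of their local costs by exchanging messages with their neighbors. Agreement in the presence of $F$ Byzantine agents requires connectivity $2F+1$ [2], and resilient optimization algorithms inherit this limit [3], [4]. A large sparse network therefore tolerates only a few adversaries.

Zhao, He and Wang [1], building on [5], removed the limit by assuming that a connected dominating set cannot be compromised. With $n$ agents and maximum degree $\Delta$, at least $n/(\Delta+1)$ agents must then be invulnerable.

Diversity is an alternative. Agents are built on several platforms, called types, and one vulnerability exposes one type. This model has been studied for routing [6], percolation [7], consensus [8] and estimation [9]. Ghawash and Abbas [8] give sufficient conditions against one compromised type, and leave attacks on several types and the assignment problem to future work. Platforms are expensive, so the central question is whether their number can stay bounded as the network grows.

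The closest general results do not answer this question. Every $\kappa$-connected graph has $\Omega(\kappa/\log^2 n)$ disjoint connected dominating sets, which can serve as types [10], [11]. This bound, like the vertex-sampling theorems in those papers, needs a connectivity that grows with $n$. A bound independent of $n$ is known for pseudorandom regular graphs [12]. Uniformly random types fail on large networks of bounded degree, because some agent is surrounded by a single type. The analogue for colored links was studied in [13], where, as we recall it, the same factor of two in the connectivity appears.

This paper makes three contributions.

1) **The exact threshold.** Every $(4F+1)$-connected undirected network resists $F$ compromised types with $2^{O(F)}\Delta^6$ types and no trusted agent (Theorem 4.4). Without a degree bound, $2^{O(F)}\varepsilon^{-6}$ types and $\varepsilon n$ trusted agents suffice (Corollary 4.5). At connectivity $4F$, there are networks on which a fixed number of types saves only a constant number of trusted agents (Proposition 5.1).

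2) **The fewest types.** Connectivity $C(F+\ln\Delta)$, for an absolute constant $C$, allows the minimum number $3F+1$ of types (Theorem 4.7). Both terms are needed in the worst case (Section V).

3) **An algorithm.** With any of these assignments, all normal agents reach consensus and approach the set of minimizers of weighted averages of their scalar convex costs (Theorem 4.8).

The new content lies in the first two items. The third combines known techniques [2], [4], [14].

Section II states the model, and Section III gives the algorithm. Section IV constructs the assignments and analyzes the algorithm. Section V presents the extremal networks, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

The network is an undirected graph $G=(V,E)$ with $n\ge3$ agents that communicate in synchronous rounds. It is $\kappa$-connected if $n>\kappa$ and deleting fewer than $\kappa$ agents leaves it connected. A set is *dominating* if every agent outside it has a neighbor in it. A *connected dominating set* (CDS) also induces a connected subgraph.

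An *assignment* gives each agent a type and selects a possibly empty set $T$ of trusted agents. Fix an integer $F\ge1$. The attacker knows the assignment, chooses at most $F$ types, and controls any set of untrusted agents of those types. These adversary agents may send arbitrary and different messages to their neighbors. All other agents are *normal*. They know $F$, but not which types were chosen.

*Definition 2.1:* An assignment is *$s$-resilient* if, for every set $C$ of at most $s$ types,
$$V_C=T\cup\{v:\text{the type of }v\text{ is not in }C\}$$
is a CDS.

Splitting a type preserves resilience. When $n\ge3F+1$, we may therefore assume that at least $3F+1$ types are in use.

### B. Distributed Optimization under Adversary Attacks

Agent $i$ has a convex, continuously differentiable cost $f_i:\mathbb R\to\mathbb R$, with $|f_i'|\le L$ and a nonempty compact set of minimizers. Its state at iteration $k$ is $x_i(k)$.

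A deterministic algorithm *solves resilient optimization* if, for all such costs and all attacks:

- $x_i(k)-x_j(k)\to0$ for all normal $i,j$;
- the distance of these states from the convex hull of the normal agents' minimizers tends to zero.

### C. Problem of Interest

With at least $3F+1$ types in use, resilient optimization is solvable exactly when the assignment is $2F$-resilient (Section IV-D). We ask which connectivity guarantees such an assignment with $T=\emptyset$ and a number $t$ of types independent of $n$. The $F$ largest types contain at least $Fn/t$ agents, so the tolerated attacks then include ones of linear size.

We write $\preceq$ for the positive semidefinite (PSD) order and $\|\cdot\|$ for the operator norm. We use the Lovász local lemma in the following form [15]. If each bad event has probability at most $p$ and shares independent variables with at most $d$ others, and $ep(d+1)\le1$, then all bad events can be avoided.

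## III. ALGORITHM DESIGN

Suppose that $t\ge3F+1$ types are in use. Each type $a$ has a publicly known leader $\ell_a$, which knows the members of its type. Agents know $n$, and the identity, type and trust status of their neighbors.

An agent *transmits* a value by flooding one copy for each set $C$ of $2F$ types, for $n$ rounds. Each other agent adopts and forwards the first copy marked $C$ that it receives directly from the sender or from a neighbor in $V_C$. It decodes a value $x$ for which there is a set $B$ of $F$ types such that all copies with $C\supseteq B$ are present and equal $x$. If there is no such value, it decodes $0$.

To *trim* $t$ numbers is to discard the $F$ largest and the $F$ smallest. Let $\alpha_k>0$ satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**Algorithm 1: Resilient distributed optimization with diversity (RDO-D)**

Each leader starts with an arbitrary number $z_a(0)$. At iteration $k$:

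1. Each leader transmits $z_a(k)$.
2. Each agent $i$ trims the decoded values and sets $x_i(k)$ to the midpoint of the remaining range. It transmits $f_i'(x_i(k))$.
3. Each leader transmits the average $g_a(k)$ of the derivatives decoded from the members of its type.
4. Each leader trims the decoded averages, takes the mean $\bar g_a(k)$ of the rest, and sets
$$z_a(k+1)=x_{\ell_a}(k)-\alpha_k\bar g_a(k).$$

## IV. PERFORMANCE ANALYSIS

We first express connectivity as the positive definiteness of a sum of matrices, in which each agent is responsible for a share of about $2/\kappa$. We then group the agents into types whose shares are barely larger than that of one agent. Deleting $2F$ types costs about $4F/\kappa$, which explains the threshold.

### A. Existence of a Matrix Certificate

Let $\mathcal T$ be a finite set. A *Laplacian on* $e\subseteq\mathcal T$ is a quadratic form $\sum_{\{a,b\}\subseteq e}c_{ab}(x_a-x_b)^2$ with weights $c_{ab}\ge0$. We regard it as a form on $\mathbb R^{\mathcal T}$ modulo constants. It is positive definite exactly when its pairs of positive weight connect $\mathcal T$.

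The next lemma is a scaling of Brascamp–Lieb type [16] in which all forms remain Laplacians.

*Lemma 4.1:* Let $\mathcal E$ be a finite list of nonempty subsets of $\mathcal T$. Suppose that every partition $\mathcal P$ of $\mathcal T$ satisfies
$$\sum_{e\in\mathcal E}(\text{number of parts met by }e-1)\ge\kappa(|\mathcal P|-1).\tag{1}$$
Then, for $0<\gamma<\kappa$, there are Laplacians $L_e$ on the sets $e$ whose sum $M$ satisfies $M-\gamma L_e\succ0$ for every $e$.

*Proof:* We use induction on $m=|\mathcal T|$. The case $m=1$ is vacuous.

For a Laplacian $N\succ0$, consider the Schur complement
$$S_e(N)(x)=\min\{N(z):z=x\text{ on }e\}.$$
It is a Laplacian on $e$ and is continuous in $N$. In the inner product $N$, it is an orthogonal projection of rank $|e|-1$. Hence $S_e(N)\preceq N$ and $\operatorname{tr}(N^{-1}S_e(N))=|e|-1$.

Let $N_0$ be the Laplacian of the complete graph, and let $\delta>0$. On the simplex of Laplacians of total weight one, map $M$ to $\sum_eS_e(M+\delta N_0)$, rescaled to total weight one. Brouwer's theorem gives a fixed point:
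$$\sum_eS_e(N)=\theta M,\qquad N=M+\delta N_0 .$$
Taking traces against $N^{-1}$ and using (1),
$$\theta(m-1)\ge\sum_e(|e|-1)\ge\kappa(m-1).$$
Thus the forms $S_e(N)/\theta$ sum to $M$ and are each at most $N/\kappa$. Let $\delta\to0$ along a convergent subsequence. We obtain Laplacians $L_e$ with sum $M\ne0$ and $\kappa L_e\preceq M$. If $M\succ0$, we are done.

Otherwise, contract the components of $M$. There are fewer than $m$ of them, and (1) is inherited. Apply the induction hypothesis, and lift the resulting forms by choosing a member of $e$ in each component that $e$ meets. Call the lifted forms $L_e'$ and their sum $M'$.

The form $M-\gamma L_e$ is PSD. Its kernel consists of the functions constant on components, and $M'-\gamma L_e'$ is positive definite there. Hence $L_e+\delta L_e'$ has the required property for all small $\delta>0$. ■

Short paths between the components of a dominating set were used as connectors in [10]. We select such paths so that every agent serves at most two of the sets $e$.

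*Lemma 4.2:* Let $D$ be a dominating set of a graph $H$, and call the other vertices *relays*. Suppose that relays have degree at most $\Delta$, and that deleting fewer than $\kappa$ relays leaves $H$ connected, where $\kappa$ is a positive integer. Let $0<\gamma<\kappa$. There are PSD matrices $B_\sigma$, indexed by the sets $\sigma$ of one to three relays, such that:

i) $\sum_\sigma B_\sigma=I$;

ii) $A_v=\sum_{\sigma\ni v}B_\sigma$ has norm at most $2/\gamma$ and rank at most $2\Delta$;

iii) if $R$ is a set of relays and $\sum_{\sigma\subseteq R}B_\sigma\succ0$, then $D\cup R$ is a CDS of $H$.

*Proof:* Let $\mathcal T$ be the set of components of $H[D]$, called terminals. If there is only one, use matrices of size zero. Otherwise fix a root terminal, and give each relay $u$ an adjacent terminal $h(u)$.

Form a digraph on the terminals and two copies $u^+,u^-$ of each relay, with the following arcs:

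- $h(u)\to u^+$ and $u^-\to h(u)$;
- $u^+\to v^-$ whenever the relays $u,v$ are adjacent;
- $d\to u^-$ and $u^+\to d$ whenever $u$ is adjacent to the terminal $d$.

For $x\in D$, let $h(x)$ be its component. Every edge $xy$ of $H$ gives a route from $h(x)$ to $h(y)$ through copies of $x$ and $y$ only. The digraph therefore has the following property.

(P) After deleting fewer than $\kappa$ nonterminal nodes, every terminal can reach the root.

By Menger's theorem, each nonroot terminal then has $\kappa$ paths to the root that share no nonterminal node.

*Pruning.* Process the nonroot terminals $d$ in turn. Choose such paths from $d$, and delete every unused arc that leaves a node $u^+$ with $h(u)=d$. This preserves (P). Indeed, a route through a deleted arc first visits $d$, and can continue along a surviving chosen path. Finally, delete the arcs leaving $u^+$ when $h(u)$ is the root. Each $u^+$ now has at most one outgoing arc.

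*The sets $e$.* For each relay $v$, let $e_v$ consist of the terminals adjacent to $v$ and the terminals $h(u)$ with $u^+\to v^-$. Its *head* is $h(v)$, and $|e_v|\le\Delta$. For each remaining arc $u^+\to d$ into a terminal, add the set $\{h(u),d\}$ with head $d$.

Let $X$ be a nonempty set of nonroot terminals. The $\kappa$ disjoint paths from a member of $X$ leave $X$ through $\kappa$ different listed sets. Each of these meets $X$ and has its head outside $X$. Summing over the nonroot parts of a partition gives (1). Take $L_e$ and $M$ from Lemma 4.1, and change coordinates so that $M=I$.

*The matrices.* Two terminals in $e_v$ are joined in $H$ through $v$ and at most two relays $u$ with $u^+\to v^-$. A pair $\{h(u),d\}$ is joined through $u$. Assign each weighted pair of each $L_e$ to such a set $\sigma$ of relays, and let $B_\sigma$ be the sum of the terms assigned to $\sigma$. This gives i).

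A relay $u$ is used only by $e_u$ and by the set determined by the outgoing arc of $u^+$. Hence $A_u$ is at most a sum of two forms $L_e$, which gives ii).

Under the hypothesis of iii), the relays in $R$ connect all terminals. Every relay is adjacent to a terminal, so $D\cup R$ is a CDS. ■

### B. Resilient Assignments at Connectivity 4F+1

We use the following extension of the solution of the Kadison–Singer problem [17].

*Lemma 4.3 (Ravichandran and Srivastava [18]):* Consider $N$ Hermitian $n\times n$ matrices with zero diagonal and norm at most one, and let $0<\varepsilon<1$. The indices can be partitioned into at most $18N/\varepsilon^2$ parts so that the principal submatrix of every matrix on every part has largest eigenvalue at most $\varepsilon$.

*Theorem 4.4:* There is an absolute constant $C_1$ such that the following holds for every integer $s\ge1$. Let $G$ be $(2s+1)$-connected, and let all agents outside a set $T$ have degree at most $\Delta$, where $\Delta\ge1$. Then $G$ has an $s$-resilient assignment with trusted set $T$ and at most $C_1^s\Delta^6$ types.

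In particular, every $(4F+1)$-connected network of maximum degree $\Delta$ has a $2F$-resilient assignment with $2^{O(F)}\Delta^6$ types and no trusted agent.

*Proof:* Each type will have two coordinates. The first ensures domination and the second ensures connectivity.

*First coordinate.* Color the agents independently and uniformly with $t_0=\lceil27s\Delta^{1/s}\rceil$ colors. For every untrusted agent with no trusted neighbor, fix $2s+1$ neighbors. The probability that they receive at most $s$ colors is at most
$$\binom{t_0}{s}(s/t_0)^{2s+1}\le(es/t_0)^s .$$
Each such event shares variables with fewer than $(2s+1)\Delta$ others, so the local lemma avoids them all.

Consequently, for every set $C$ of $s$ colors,
$$D_C=T\cup\{v:\text{the color of }v\text{ is not in }C\}$$
is dominating. The number of these sets is $J=\binom{t_0}{s}\le(28e)^s\Delta$.

*Second coordinate.* Apply Lemma 4.2 to each $D_C$ with $\gamma=2s+\frac12$, and put $A_v^C=0$ for $v\in D_C$. Then
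$$\|A_v^C\|\le\frac4{4s+1},\qquad\sum_vA_v^C\preceq3I .$$
Write $A_v^C=X_vX_v^{\mathsf T}$, where $X_v$ has $r=2\Delta$ columns. The block Gram matrix $(X_u^{\mathsf T}X_v)_{u,v}$ and its block diagonal both lie between $0$ and $3I$. Their difference $O$ therefore has norm at most $3$.

For $1\le a,b\le r$, let $O^{ab}$ be the $n\times n$ matrix formed by the $(a,b)$ entries of the blocks of $O$. It has zero diagonal and norm at most $3$. Apply Lemma 4.3, with $\varepsilon=1/(36rs^2)$, to the $4r^2J$ matrices
$$\pm\frac{O^{ab}+(O^{ab})^{\mathsf T}}6,\qquad\pm\,\mathrm i\,\frac{O^{ab}-(O^{ab})^{\mathsf T}}6$$
obtained from all $a,b,C$. This partitions $V$ into $t_1=O(s^4\Delta^4J)$ parts.

On a part $P$, each $O^{ab}$ has norm at most $6\varepsilon$, so $O$ has norm at most $6r\varepsilon$. The Gram matrix restricted to $P$ has the same norm as $\sum_{v\in P}A_v^C$. Hence
$$\Big\|\sum_{v\in P}A_v^C\Big\|\le\frac4{4s+1}+\frac1{6s^2}<\frac1s .\tag{2}$$
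The type of an agent is the pair formed by its color and its part. There are at most $t_0t_1\le C_1^s\Delta^6$ types.

*Resilience.* Let $Z$ consist of the untrusted agents of at most $s$ types. Choose $C$ to contain their colors, so that $Z\cap D_C=\emptyset$. The set $Z$ lies in at most $s$ parts. By (2),
$$\sum_{\sigma\cap Z=\emptyset}B^C_\sigma\succeq I-\sum_{v\in Z}A_v^C\succ0 .$$
Lemma 4.2 shows that $V\setminus Z$ is a CDS. ■

*Corollary 4.5:* For $0<\varepsilon<1$, every $(4F+1)$-connected network has a $2F$-resilient assignment with $2^{O(F)}\varepsilon^{-6}$ types and at most $\varepsilon n$ trusted agents.

*Proof:* Put $\kappa=4F+1$. The network has a $\kappa$-connected spanning subgraph with at most $\kappa n$ edges [19]. Trust the agents whose degree in this subgraph exceeds $\lceil2\kappa/\varepsilon\rceil$, and apply Theorem 4.4 to the subgraph. ■

### C. Resilient Assignments with 3F+1 Types

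With only $3F+1$ types, about two thirds of the agents may be deleted. Adding up their shares no longer works, and we must control the surviving sets $\sigma$ directly.

Let $U$ be a finite set whose elements are to receive labels in $\{1,\dots,t\}$. A *demand* consists of a set $S$ of at least $t/3$ labels and PSD matrices $B_\sigma$ with sum $I$, indexed by subsets of $U$ of size one to three. As before, $A_v=\sum_{\sigma\ni v}B_\sigma$. Put $\eta=10^{-4}$.

*Lemma 4.6:* There is an absolute constant $c_0>0$ with the following property. Consider finitely many demands. Suppose that, for each $v$, their matrices $A_v$ have norm at most $\varepsilon$ and total rank at most $r$, where $r\ge1$ and $\varepsilon\ln(2r)\le c_0$. Then some labeling satisfies, for every demand,
$$\sum\{B_\sigma:\text{all labels on }\sigma\text{ belong to }S\}\succeq\eta I .\tag{3}$$

For singletons $\sigma$, this is a higher-rank Kadison–Singer statement of the kind recently proved by potential methods [20]–[22]. Here up to three labels must be correct at once. The proof also draws on matrix barriers [23] and on the counting argument of Beck and Fiala [24].

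*Proof:* Place the demands in separate diagonal blocks. We obtain one list of terms $B_\sigma$, each with its label set $S_\sigma$, such that $\sum B_\sigma=I$, $\|A_v\|\le\varepsilon$ and $\operatorname{rank}A_v\le r$.

*Step 1: Fractional labelings.* Give each $v$ a vector $x_v\in\mathbb R_{\ge0}^t$ with coordinate sum $|x_v|\le1$. Write $x_v(S)$ for the sum of its coordinates in $S$. With $\psi(p)=(p+p^2)/2$, define
$$y_{v,S}=\eta+\psi(x_v(S)),\qquad M=\sum_\sigma B_\sigma\prod_{v\in\sigma}y_{v,S_\sigma}-4\eta I .$$
If all $x_v$ are coordinate unit vectors, the products are at most $2$ for the terms counted in (3), and at most $2\eta$ for the others. In that case $M\succ0$ implies (3).

Set $q=\lceil\log_2(4r)\rceil$, $\lambda=10^{-12}$, $K=5(q+1)/\lambda$, and
$$\rho_v=\operatorname{tr}\big((KA_vM^{-1})^q\big),\qquad h_v=|x_v|+\rho_v .$$
A *state* declares some elements active and requires the others to have coordinate unit vectors. It is *admissible* if $M\succ0$ and $h_v<1$ for all active $v$. In particular,
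$$KA_v\preceq M\quad\text{for active }v.\tag{4}$$

If all elements are active and all coordinates equal $1/(2t)$, then $y_{v,S}\ge7/72$ and $M\succeq\eta I$. For small $c_0$, this gives $\rho_v\le r(K\varepsilon/\eta)^q\le r2^{-q}\le1/4$. So an admissible state exists.

Choose one that minimizes the number of active elements plus the number $m$ of their positive coordinates. We assume that some element is active and derive a contradiction.

Every active element has at least two positive coordinates. Otherwise we could raise its vector to a coordinate unit vector and make it inactive, which increases $M$ and does not increase any $\rho_v$. Hence there are at most $m/2$ active elements.

*Step 2: An extremal state.* Varying only these $m$ coordinates, maximize $\prod_{v\text{ active}}(1-h_v)$ over admissible states.

The maximum is attained. At a limit point of a maximizing sequence, $M\succeq0$ and (4) hold. A kernel vector $z\neq0$ of $M$ would satisfy $A_vz=0$ for all active $v$. Then $z^{\mathsf T}Mz$ would not depend on the active coordinates, and so would be positive. Thus the limit is admissible. By minimality, all its $m$ coordinates are positive.

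At this interior maximum, put $w_v=1/(1-h_v)$. From now on, sums over $v$ range over active elements. We have
$$\sum_vw_v\,Dh_v=0,\qquad\sum_vw_v\,D^2h_v[\delta,\delta]\ge0\quad(\delta\in\mathcal U),\tag{5}$$
where $\mathcal U=\{\delta\in\mathbb R^m:Dh_v[\delta]=0\text{ for all active }v\}$.

*Step 3: Derivatives.* Regard $\rho_v$ as a function of $M$. In coordinates where $M=I$, and with $A=KA_v$,
$$D\rho_v[X]=-q\operatorname{tr}(A^qX),\qquad D^2\rho_v[X,X]=q\sum_{j=0}^q\operatorname{tr}(A^jXA^{q-j}X).$$
Diagonalize $A$. Cauchy–Schwarz on the diagonal entries of $X$, together with $\rho_v\le1$, gives the first inequality below. The arithmetic–geometric mean inequality gives the second:
$$(D\rho_v[X])^2\le D^2\rho_v[X,X]\le-(q+1)D\rho_v[XM^{-1}X].\tag{6}$$
The functional $\omega(X)=-\sum_vw_vD\rho_v[X]$ is nonnegative on PSD matrices.

For $\tau=(v,S)$ with $v$ active, write
$$C_\tau=\frac{\partial M}{\partial y_\tau},\qquad C_{\tau\tau'}=\frac{\partial^2M}{\partial y_\tau\partial y_{\tau'}},\qquad\delta_\tau=\delta_v(S),\qquad p_\tau=\psi'(x_v(S))\in[\tfrac12,\tfrac32].$$
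With $X=\sum_\tau p_\tau\delta_\tau C_\tau$, the quadratic form in (5) equals $P-Q-\Gamma$, where
$$P(\delta)=\sum_vw_vD^2\rho_v[X,X],\qquad Q(\delta)=\sum_\tau\omega(C_\tau)\delta_\tau^2,$$
$$\Gamma(\delta)=\sum_{\tau\ne\tau'}\omega(C_{\tau\tau'})\,p_\tau p_{\tau'}\delta_\tau\delta_{\tau'} .$$

The form $Q$ has one block per active element. We claim that it is positive definite. Since $0\preceq C_\tau\preceq2A_v$, the formula for $D\rho_v$ shows that $\omega(C_\tau)=0$ only if $C_\tau=0$. In that case $M$ does not involve $y_\tau$.

So if $\delta\ne0$ is supported on one element and $Q(\delta)=0$, then $M$ is constant along $\delta$. Choose the sign of $\delta$ so that its sum is nonpositive, and move until a coordinate vanishes. This contradicts minimality and proves the claim.

We now use $Q$ as the inner product on $\mathbb R^m$, and identify forms with operators.

*Step 4: Bounds on $P$ and $\Gamma$.* By (4), the matrices $C_\tau$ of one element sum to at most $(2/K)M$. For $\delta$ supported on that element, the matrix Cauchy–Schwarz inequality gives
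$$XM^{-1}X\preceq\frac2K\sum_\tau p_\tau^2\delta_\tau^2C_\tau .$$
Then (6) gives $P(\delta)\le\lambda Q(\delta)$. Hence $P\succeq0$ and $\operatorname{tr}P\le\lambda m$.

Each product in $M$ has at most three factors, all at least $\eta$. Thus $0\preceq C_{\tau\tau'}$ and $\sum_{\tau'}C_{\tau\tau'}\preceq(2/\eta)C_\tau$, so $\|\Gamma\|\le5/\eta$. Moreover, $\Gamma(\delta)=0$ whenever $\delta$ is supported on one element.

*Step 5: The contradiction.* Let $\mathcal U_0$ consist of the vectors $\delta$ whose coordinates sum to zero at every active element. Then $\dim\mathcal U\ge\dim\mathcal U_0\ge m/2$. Let $\Pi,\Pi_0$ be the orthogonal projections onto these spaces. The space $\mathcal U_0$ has an orthonormal basis of vectors supported on single elements, so $\operatorname{tr}(\Gamma\Pi_0)=0$.

For a coordinate vector $e_{vj}$ of $\mathbb R^m$, the first equation in (5) gives
$$w_v=\sum_{\tau=(v,S),\ j\in S}p_\tau\,\omega(C_\tau)\ge\tfrac12Q(e_{vj}).$$
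If $\delta\in\mathcal U$, its coordinate sum at $v$ is $-D\rho_v[X]$. Correcting one coordinate at each element and using (6), we obtain
$$\operatorname{dist}(\delta,\mathcal U_0)^2\le2\sum_vw_v(D\rho_v[X])^2\le2P(\delta).$$
In the Frobenius norm, it follows that
$$\|\Pi-\Pi_0\|_{\rm F}^2\le2\operatorname{tr}((I-\Pi_0)\Pi)\le4\lambda m .$$
Hence $|\operatorname{tr}(\Gamma\Pi)|\le(10/\eta)\sqrt\lambda\,m=m/10$. By (5),
$$0\le\operatorname{tr}((P-Q-\Gamma)\Pi)\le\lambda m-\frac m2+\frac m{10}<0 .$$
This is impossible. So no element is active, and (3) holds. ■

*Theorem 4.7:* There is an absolute constant $C_2$ such that every $\kappa$-connected network of maximum degree $\Delta$ with $\kappa\ge C_2(F+\ln\Delta)$ has a $2F$-resilient assignment with $3F+1$ types and no trusted agent.

*Proof:* Fix a constant $0<\beta<\eta/3$ with $4\beta\ln(e/\beta)\le c_0/2$, and put $b=\lfloor\beta\kappa\rfloor$. All conditions of the local lemma and of Lemma 4.6 below hold once $C_2$ is large enough.

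*Reserving agents for domination.* We first find $W\subseteq V$ such that:

a) every agent has at least $\eta\kappa/4$ neighbors in $W$;

b) $V\setminus(W\cup Z)$ is a CDS whenever $|Z|\le b$.

Color the agents independently and uniformly from $\kappa$ low colors and $\kappa$ high colors. Among $\kappa$ fixed neighbors of an agent, the expected number of distinct low colors exceeds $0.39\kappa$. By the bounded differences inequality, there are fewer than $\kappa/4$ with probability at most $e^{-\kappa/30}$. The same holds for high colors. Each agent's bad event shares variables with at most $\Delta^2$ others. Hence some coloring gives every agent at least $\kappa/4$ neighboring colors of each kind.

For each set $C$ of $b$ low colors, the agents with a low color outside $C$ form a dominating set $D_C$. Apply Lemma 4.6 on $V$, with the two labels *keep* and *reserve*, to the following demands:

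- For each $C$, take the matrices of Lemma 4.2 for $D_C$ with $\gamma=2\kappa/3$, and $S=\{\textit{keep}\}$.
- For each agent, take equal scalar weights of sum one on its high-colored neighbors, and $S=\{\textit{reserve}\}$.

Here $\varepsilon=4/\kappa$ and $r=3\Delta(e/\beta)^{\beta\kappa}$ are valid bounds. Let $W$ consist of the high-colored agents labeled *reserve*. Then a) holds.

For b), choose $C$ to contain the low colors that occur in $Z$. Then $D_C$ avoids $W\cup Z$. The terms $B_\sigma$ that avoid $W\cup Z$ sum to at least $(\eta-3b/\kappa)I\succ0$, so Lemma 4.2 gives b).

*Assigning the types.* Let $t=3F+1$, and give the agents of $W$ independent uniform types. By a), the probability that an agent's neighbors in $W$ miss some set of $F+1$ types is at most $2^t(2/3)^{\eta\kappa/4}$. By the local lemma, we can arrange that for every set $S$ of $F+1$ types, the set $D_S$ of agents in $W$ with a type in $S$ dominates $G$.

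By b), Lemma 4.2 applies to $D_S$ in the graph $G[D_S\cup(V\setminus W)]$, with connectivity parameter $b+1$ and $\gamma=\beta\kappa$. Use its matrices as a demand with label set $S$. Lemma 4.6, with $\varepsilon=2/(\beta\kappa)$ and $r=2^{t+1}\Delta$, assigns types to $V\setminus W$ so that all these demands are met.

For every $S$, the agents with a type in $S$ are then connected and contain $D_S$. They form a CDS of $G$, as required. ■

### D. Convergence and Optimality of RDO-D

Fix a set $\mathcal N$ of $t-F$ types that contain no adversary. Let $\phi_a$ be the average cost of the agents of type $a$. Following [4], let $Y$ be the set of all minimizers of functions $\sum_{a\in\mathcal N}\beta_a\phi_a$, where $\beta$ is a probability vector with at least $t-2F$ entries no smaller than $1/(2(t-2F))$. This set lies in the convex hull of the normal agents' minimizers.

*Theorem 4.8:* Suppose that the assignment is $2F$-resilient and uses $t\ge3F+1$ types. Under RDO-D, all normal agents $i,j$ satisfy
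$$x_i(k)-x_j(k)\to0,\qquad\operatorname{dist}(x_i(k),Y)\to0 .$$

*Proof:* Let $B_0$ be the $F$ types outside $\mathcal N$. If a sender is normal and $C\supseteq B_0$, then copy $C$ reaches all normal agents unchanged, because $V_C$ is a CDS of normal agents. Every candidate set $B$ in the decoding rule is contained in such a $C$. So transmissions between normal agents are decoded correctly.

Let $u_1\le\dots\le u_{t-F}$ be the values sent by the leaders in $\mathcal N$, and let $r_1\le\dots\le r_t$ be the values decoded by a normal agent. Then
$$u_j\le r_{j+F}\le u_{j+F}\qquad(1\le j\le t-2F).\tag{7}$$
Since $F+1\le t-2F$, every trimmed range contains $u_{F+1}$ and lies in $[u_1,u_{t-F}]$.

Let $d_k$ be the spread of the values $z_a(k)$, $a\in\mathcal N$. The normal states therefore have spread at most $d_k/2$, and $d_{k+1}\le d_k/2+2L\alpha_k$. Hence $d_k\to0$.

Let $g^-(x)$ and $g^+(x)$ be the means of the $t-2F$ smallest and the $t-2F$ largest numbers $\phi_a'(x)$, $a\in\mathcal N$. Both functions are continuous and nondecreasing, negative far to the left and positive far to the right. So $\{x:g^-(x)\le0\le g^+(x)\}$ is a nonempty interval $[y^-,y^+]$.

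At each point of this interval, zero is a convex combination of $g^-$ and $g^+$, and one coefficient is at least $1/2$. Hence $[y^-,y^+]\subseteq Y$.

Put $m_k=\max_{a\in\mathcal N}z_a(k)$ and fix $\delta>0$. For large $k$, both $d_k$ and $L\alpha_k$ are at most $\delta$. If $m_k\ge y^++2\delta$, then all normal states are at least $y^++\delta$, and (7) gives
$$m_{k+1}\le m_k-\alpha_kg^-(y^++\delta),\qquad g^-(y^++\delta)>0 .$$
Otherwise $m_{k+1}\le y^++3\delta$. Since $\sum_k\alpha_k=\infty$ and $\delta$ is arbitrary, $\limsup m_k\le y^+$. The lower bound is symmetric. ■

The converse uses the covering argument of Fischer, Lynch and Merritt [25].

*Lemma 4.9:* No algorithm solves resilient optimization if either of the following holds:

i) some vertex cut consists of untrusted agents of at most $2F$ types;

ii) $T=\emptyset$ and at most $3F$ types are in use.

*Proof:* In case i), split the cut into $Z_1,Z_2$, each with at most $F$ types. Split the remaining agents into nonempty sets $X,X'$ with no link between them. In case ii), partition $V$ into nonempty sets $X,X',Z_1$, each with at most $F$ types, and put $Z_2=\emptyset$.

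Run the algorithm on two copies of the network, with cost $\sqrt{1+(x-c)^2}$ in copy $c\in\{0,1\}$. Reconnect the links between $X$ and $Z_1$ so that they join opposite copies.

Copy $c$ of $V\setminus Z_1$ sees a valid execution in which $Z_1$ is adversarial. Its states therefore tend to $c$.

In case i), copy $0$ of $X$ and copy $1$ of $Z_1\cup X'$ together see an execution in which $Z_2$ is adversarial. They do not reach consensus.

In case ii), copy $1$ of $X'\cup Z_1$ sees an execution in which $X$ is adversarial, so its states tend to $1$. Copy $0$ of $X$ and copy $1$ of $Z_1$ then fail to agree in an execution in which $X'$ is adversarial. ■

*Remark 4.10:* If a nonempty set $V_C$ is not a CDS, its complement contains a vertex cut. With at least $3F+1$ types in use, $2F$-resilience is therefore necessary and sufficient. In particular, RDO-D succeeds on every network covered by Theorem 4.4 with $s=2F$, Corollary 4.5 or Theorem 4.7.

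## V. NETWORK EXAMPLES

The first example shows that connectivity $4F$ is not enough.

*Proposition 5.1:* Place $n\ge4F+2$ agents on a ring, and link agents at cyclic distance at most $2F$. This network is $4F$-regular and $4F$-connected, and has a CDS of size $\lceil n/(2F)\rceil$. If resilient optimization is solvable with $t$ types, then
$$|T|\ge\frac n{2F}-3t^{2F}.$$

*Proof:* Put $s=2F$, and call $s$ consecutive agents a *window*. A vertex cut must contain two disjoint windows, so the network is $2s$-connected. Taking every $s$-th agent gives the CDS.

Two windows whose starting points have cyclic distance greater than $s$ form a vertex cut. By Lemma 4.9, they cannot both avoid $T$ and carry the same sequence of types. Each of the $t^s$ sequences therefore occurs in at most $2s+1$ windows that avoid $T$. At most $s|T|$ windows meet $T$. Hence $n\le s|T|+(2s+1)t^s$. ■

For $F=1$, a large 4-connected network may thus need almost half of its agents to be trusted, for any fixed number of types. A 5-connected network of bounded degree needs none.

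The second example shows that the degree must enter the bounds.

*Proposition 5.2:* If $t>2F$ and $\Delta\ge2(et/F)^\kappa$, there is a $\kappa$-connected network of maximum degree at most $\Delta$ that has no $2F$-resilient assignment with $t$ types and $T=\emptyset$.

*Proof:* Take a clique of $m=\kappa\lceil t/(2F)\rceil$ agents. For each $\kappa$-subset of the clique, add an agent adjacent exactly to that subset. The network is $\kappa$-connected, and its degrees are at most $2\binom m\kappa\le2(et/F)^\kappa$.

The $2F$ most frequent types in the clique cover at least $\kappa$ of its agents. They therefore cover the neighborhood of an added agent. This neighborhood is a vertex cut, and every CDS meets every vertex cut. ■

For fixed $F$, the number of types in Theorem 4.4 must therefore grow as a power of $\Delta$. Together, the two examples also show that the condition on $\kappa$ in Theorem 4.7 needs both the term $F$ and the term $\ln\Delta$.

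## VI. CONCLUSION

For synchronous undirected networks of bounded degree and attacks on $F$ types, connectivity $4F+1$ is exactly what guarantees that a number of types independent of the network size can replace all trusted agents. Connectivity of order $F+\ln\Delta$ brings this number down to its minimum, $3F+1$.

The constants in our bounds on the number of types and in Theorem 4.7 are large, and the assignments are chosen offline with knowledge of the network. Efficient computation of the assignments, the best number of types at connectivity $4F+1$, and the threshold for directed networks are left open.
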